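# Derivative-Free Optimization of Rounded Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a smooth convex function of $n$ variables can be minimized from $N$ correctly rounded function values. Let $m=n/\ln N$, and let $\kappa$ be the condition number. We show that (1) with rounding unit $\delta$, the optimal error is of order $\delta\min\{\sqrt\kappa,m\}$, up to a factor $\sqrt m$ below the limit for arbitrary errors of the same size; (2) for floating-point values, $\log_2\min\{\sqrt\kappa,m\}\pm O(1)$ significant bits are necessary and sufficient for linear convergence to a zero minimum; and (3) the bound $\delta\sqrt\kappa$ survives, up to a logarithm, if the values are computed with $\frac12\log_2n$ guard bits before rounding. We also find the optimal error without strong convexity. The bound $\delta\sqrt\kappa$ is attained by a deterministic method at an accelerated rate.

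## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n}f(x),\qquad\text{given access only to }\tilde f(x)=q(f(x)),\tag{1.1}$$

where $f$ is smooth and convex and $q$ rounds to a fixed-point or floating-point format. This is the situation of a user whose simulation works in high precision but reports few digits. Only the values are rounded; query points and the optimizer's arithmetic are exact.

Chen and Wild [5] motivate their multiplicative noise model partly by double, single, and half precision. They treat errors as independent random variables and tune the smoothing stepsize of their STARS algorithm to the variance. For additive noise with standard deviation of order $\delta$, they guarantee an error of order $n\delta$. Rounding errors, however, are a deterministic function of the value, and they never reverse the order of two values. We ask what accuracy is possible when the noise really is rounding.

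Existing theory covers (1.1) by allowing arbitrary errors of size $\delta$. Singer and Vondrák [17] proved impossibility results in that model, Belloni et al. [3] reached error $O(n\delta)$, and Li and Risteski [9] settled the Lipschitz case up to logarithms. The closest work is that of Pasechnyuk-Vilensky et al. [13], who treat smooth functions on a ball. Their lower bounds are compared with our results below. Errors are in units of $\delta$, and $Q=L_1R^2/\delta$, where $L_1$ is the Lipschitz constant of $\nabla f$ and $R$ bounds the initial distance to a minimizer.

| Smooth $f$ | Arbitrary errors: lower bound [13] | Rounding: optimal order |
|---|---|---|
| strongly convex, $R$ large | $\min\{\sqrt{\kappa m},\ m\}$ | $\min\{\sqrt\kappa,\ m\}$ |
| convex | $\min\{Q,\ (mQ)^{1/3},\ m\}$ | $\min\{Q^{1/2},\ (mQ)^{1/4},\ m\}$ |

Our upper and lower bounds agree within absolute constants once the entry exceeds an absolute constant, for budgets ranging from polynomial to exponential in $n$.

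Our basic algorithm, JUMP, takes the smoothing stepsize to be the distance to the nearest jump of $\tilde f$ along a few directions. The jump lies on an exact level set of $f$, whose normal can be measured. Measuring normals by comparisons is a known technique [8, 16, 18], and exact comparisons are known to permit acceleration [10, 15]. Under rounding, however, normals are available only on a discrete family of level sets, and the question is how far these lead. For the lower bounds we use the hard functions of [13], which build on [9]. The new step there is to choose their parameters so that all the variation that could reveal the minimizer falls within one rounding cell.

Section 2 collects preliminaries, and Section 3 states JUMP. Sections 4 and 5 treat fixed-point and floating-point values. Section 6 allows errors before rounding.

## 2 Rounded Optimization Preliminaries

### 2.1 Notation

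Throughout, $n\ge2$, the norm is Euclidean, $\mathbb B(x,r)$ is a closed ball, and $C$ denotes a sufficiently large absolute constant. Methods know the constants in our assumptions.

**Assumption 2.1 (about $f$).** The function $f$ is convex, $\nabla f$ is $L_1$-Lipschitz, and $f$ has a minimizer $x^*$ with $\|x^*\|\le R$ and value $f^*$. In addition, $f$ may be either $L_0$-Lipschitz or $\alpha$-strongly convex. When a property is not assumed, we put $L_0=\infty$ or $\alpha=0$. We write $\kappa=L_1/\alpha$.

Let $B(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. We use the standard inequalities [12]

$$\|\nabla f(y)-\nabla f(x)\|^2\le2L_1B(y,x),\qquad\alpha\|y-x\|^2\le2B(y,x).\tag{2.1}$$

The next lemma bounds the loss from measuring the gradient at the wrong point.

**Lemma 2.2.** For all $x,y$,

$$\langle\nabla f(y),x-x^*\rangle\ge f(x)-f^*-\|\nabla f(y)-\nabla f(x)\|\min\{\|x-x^*\|,\|y-x\|\}.$$

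*Proof.* The bound with $\|x-x^*\|$ follows from $\langle\nabla f(x),x-x^*\rangle\ge f(x)-f^*$. For the other, convexity at $y$ gives $\langle\nabla f(y),x-x^*\rangle\ge f(x)-f^*-B(x,y)$, and

$$B(x,y)\le B(x,y)+B(y,x)=\langle\nabla f(y)-\nabla f(x),y-x\rangle.\qquad\square$$

### 2.2 Rounding and Level Sets

Define

$$\theta(x)=\sup\{t:q(t)\le\tilde f(x)\},\qquad K(x)=\{y:\tilde f(y)\le\tilde f(x)\},\qquad G(x)=\theta(x)-f^*.$$

Thus $\theta(x)$ is the top of the rounding cell containing $f(x)$, and $f(x)-f^*\le G(x)$.

**Assumption 2.3 (about $q$).** The map $q$ is nondecreasing, and $\theta(x)-f(x)\le\delta+\eta|f(x)|$ for all $x$.

Rounding to the nearest multiple of $\delta$ satisfies this with $\eta=0$. Rounding to the nearest binary floating-point number with $p$ significant bits and unbounded exponent satisfies it with $\delta=0$ and $\eta=2^{1-p}$.

The set $K(x)$ equals $\{f<\theta(x)\}$ or $\{f\le\theta(x)\}$. It is therefore convex, and one evaluation tests membership in it. The following lemma adapts the procedures of [8, 18].

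**Lemma 2.4.** Let $f(y)=\theta(x)$, $\|\nabla f(y)\|\ge\gamma>0$, and $0<\zeta\le1$. Suppose we know a point $\hat y$ with

$$\|\hat y-y\|\le\omega(\gamma,\zeta):=\frac{\zeta^2\gamma}{512n^3L_1}.$$

Then $O(n\ln(n/\zeta))$ evaluations give a unit vector $\hat\nu$ within $\zeta$ of $\nu=\nabla f(y)/\|\nabla f(y)\|$.

*Proof.* Put $g=\nabla f(y)$, $\beta=\zeta/(4n^{3/2})$, and $t=\beta\gamma/(16L_1)$, so that $\omega(\gamma,\zeta)=\beta t/2$. For $\|u\|\le3$,

$$|f(\hat y+tu)-\theta(x)-t\langle g,u\rangle|\le\tfrac12\beta t\|g\|+8L_1t^2\le\beta t\|g\|.$$

Testing whether $\hat y+tu\in K(x)$ therefore certifies either $\langle\nu,u\rangle\le\beta$ or $\langle\nu,u\rangle\ge-\beta$.

Test each coordinate vector $e_i$, and reflect coordinates so that all $\nu_i\ge-\beta$. A running tournament with tests $e_i-e_j$ then finds $j$ with $\nu_j\ge\max_i\nu_i-n\beta\ge\frac34\|\nu\|_\infty$. For each $i\ne j$, bisection over $a_i\in[-2,2]$ with tests $e_i-a_ie_j$ yields $|a_i\nu_j-\nu_i|\le2\beta$. With $a_j=1$, the vector $a/\|a\|$ is within $4\beta\sqrt n\le\zeta$ of $\nu$. $\square$

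## 3 The JUMP Algorithm

JUMP takes a target accuracy $\epsilon$ and a finite set $V=-V$ of unit vectors such that

$$\max_{v\in V}\langle v,u\rangle\ge b\|u\|\qquad\text{for all }u.$$

The basic choice is $V=\{\pm e_i\}$, with $b=n^{-1/2}$. Set

$$\rho=3R,\quad h=\min\Big\{R,\tfrac18\sqrt{\epsilon/L_1}\Big\},\quad\gamma=\frac{\epsilon}{2\rho},\quad\zeta=\frac h\rho,\quad\bar\mu=\frac{2\delta\rho}{b\epsilon},\quad\omega=\min\Big\{\omega(\gamma,\zeta),\frac{\delta}{L_1\rho}\Big\}.$$

**Algorithm 1 (JUMP).** Start with $X=\mathbb B(0,2R)$, and repeat the following $\lceil3n\ln(2R/h)\rceil$ times.

1. Let $x$ be the centroid of $X$. If $x+\bar\mu V\subset K(x)$, leave the loop.
2. By bisection, find $v\in V$ and $0\le\mu<\mu'\le\min\{\mu+\omega,\bar\mu\}$ with $x+\mu V\subset K(x)$ and $x+\mu'v\notin K(x)$.
3. Compute $\hat\nu$ by the procedure of Lemma 2.4 at $\hat y=x+\mu v$.
4. Replace $X$ by $\{z\in X:\langle\hat\nu,z-x\rangle\le0\}$.

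Return the centroid with the smallest rounded value.

## 4 Additive Rounding

In this section $\eta=0$. Put

$$\bar s=\min\{L_0,\sqrt{L_1\delta}\},\qquad S=\frac{\bar sR}{\delta},\qquad\Lambda=\min\{S,\ S^{1/2}m^{1/4},\ \sqrt\kappa,\ m\}.$$

We assume $S\ge1$, so that $Q\ge1$. When $L_0=\infty$, we have $S=\sqrt Q$. Let $\epsilon_N$ be the infimum of the errors $f(\hat x)-f^*$ that a randomized method with $N$ evaluations can guarantee, with probability $2/3$, for every $f$ satisfying Assumption 2.1.

**Theorem 4.1.** Let $q$ round to the nearest multiple of $\delta$.

(a) If $(n\ln3Q)^C\le N\le e^n$, then $\epsilon_N\le C\Lambda\delta$. This holds for any $q$ satisfying Assumption 2.3 with $\eta=0$.

(b) If $N\ge16$ and $\Lambda\ge256$, then $\epsilon_N\ge\Lambda\delta/1024$.

### 4.1 Rounding and Gradient Directions

We first show that the nearest jump gives a valid cut.

**Lemma 4.2.** Let $\epsilon=18\delta\min\{S,\sqrt{S/b},\sqrt\kappa\}$. If $\|x-x^*\|\le\rho$ and $f(x)-f^*\ge\epsilon$, then JUMP does not leave the loop at $x$, and $\langle\hat\nu,x-x^*\rangle\ge h$.

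*Proof.* Write $D=f(x)-f^*$. Since $\|\nabla f(x)\|\ge\epsilon/\rho$, some $v\in V$ has $f(x+\bar\mu v)\ge f(x)+2\delta>\theta(x)$. Thus Step 2 is reached.

For the direction $v$ found there, choose $y=x+tv$ with $t\in[\mu,\mu']$ and $f(y)=\theta(x)$. The opposite point $x-\mu v$ lies in $K(x)$, so convexity gives $\langle\nabla f(x),-\mu v\rangle\le\delta$. Hence

$$B(y,x)\le\delta+\delta+\omega L_1\rho\le3\delta.$$

Put $g=\nabla f(y)$. By (2.1),

$$\|g-\nabla f(x)\|\le\min\{2L_0,\sqrt{6L_1\delta}\}\le3\bar s,\qquad\|y-x\|\le\min\{\bar\mu,\sqrt{6\delta/\alpha}\}.$$

The loss in Lemma 2.2 is therefore at most

$$\min\Big\{9S\delta,\ \frac{18S\delta^2}{b\epsilon},\ 6\sqrt\kappa\,\delta\Big\}\le\frac\epsilon2.$$

It follows that $\langle g,x-x^*\rangle\ge D/2$ and $\|g\|\ge\gamma$. Also, $\|g\|\le\sqrt{2L_1(D+\delta)}\le2\sqrt{L_1D}$, so

$$\Big\langle\frac g{\|g\|},x-x^*\Big\rangle\ge\tfrac14\sqrt{D/L_1}\ge2h.$$

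By Lemma 2.4, replacing $g/\|g\|$ with $\hat\nu$ costs at most $\zeta\rho=h$. $\square$

**Remark.** This proof explains the factor $\sqrt\kappa$. The measured gradient may be wrong by about $\sqrt{L_1\delta}$, which alone would guarantee only accuracy $O(\kappa\delta)$. But it is an exact gradient at a point within $O(\sqrt{\delta/\alpha})$ of $x$, and only the product of these two quantities is lost.

### 4.2 Convergence Rate Analysis

**Theorem 4.3.** With $\epsilon$ as in Lemma 4.2, JUMP returns $\hat x$ with $f(\hat x)-f^*\le\epsilon+\delta$. It uses $O(n(|V|+n)\ln^2(3nQ/b))$ evaluations. In particular, coordinate directions give error

$$O\big(\delta\min\{S,\ S^{1/2}n^{1/4},\ \sqrt\kappa\}\big)$$

deterministically, with $O(n^2\ln^2(3nQ))$ evaluations.

*Proof.* Suppose every centroid has error at least $\epsilon$. By Lemma 4.2, all iterations are performed and $X$ always contains $\mathbb B(x^*,h)$. A cut through the centroid of a convex body leaves at most a fraction $1-1/e$ of its volume [7]. The final volume is then less than $(h/2R)^n$ times the initial one, a contradiction. So some centroid has error below $\epsilon$, and selecting by rounded values loses at most $\delta$.

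The count follows because $R/h$, $1/\zeta$, and $\bar\mu/\omega$ are bounded by fixed powers of $3nQ/b$. $\square$

For the remaining term $m$ we sample from sublevel sets, as in pure adaptive search [14]. We use the following known result, obtained by combining ellipsoidal rounding [6] with hit-and-run [11]. Suppose a convex set has a membership oracle and lies between known balls of radii $r_1<r_2$. Then one can sample within total variation $\zeta$ of its uniform distribution using $\mathrm{poly}(n,\ln(r_2/r_1),\ln(1/\zeta))$ calls.

Here and in Section 5, we halve an error bound $E$ under the condition

$$G(z)\le E,\qquad\theta(x)\le f(x)+\Delta\quad\text{whenever }f(x)\le f^*+2E.\tag{4.1}$$

Under (4.1), a point $w$ with $f(w)\le\theta(z)-2\Delta$ satisfies $G(w)\le G(z)-\Delta$, and hence $\tilde f(w)<\tilde f(z)$.

**Lemma 4.4.** Let $3\le N\le e^n$, let (4.1) hold with $\Delta=E/(32m)$, and let a known ball $X$ of radius $\rho$ contain $z$ and $x^*$. Using $N^{1/2}\,\mathrm{poly}(n,\ln(2+L_1\rho^2/E))$ evaluations, one can find $z'\in X$ with $G(z')\le E/2$, with probability at least $1-17n/N^2$.

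*Proof.* We perform $\lceil16m\rceil$ rounds. In each, let $r=\min\{\rho,\Delta/(2L_1\rho)\}$, and inscribe a regular simplex in a ball of radius $r/2$ contained in $X\cap\mathbb B(z,r)$. Let $z^+$ have the largest rounded value among $z$ and the vertices. Since $\|\nabla f\|\le2L_1\rho$ on $X$,

$$\theta(z)\le\theta(z^+)\le\theta(z)+2\Delta.$$

The set $K=K(z^+)\cap X$ contains $x^*$ and a known ball of radius $r/(2n)$. Draw $\lceil4N^{1/2}\ln N\rceil$ independent samples from $K$, each within total variation $N^{-1/2}/2$ of uniform. Replace $z$ by the best sample if that lowers $\tilde f$.

With $t=1/(4m)$, the set $(1-t)K+tx^*$ occupies a fraction $(1-t)^n\ge e^{-2tn}=N^{-1/2}$ of $K$. All samples miss it with probability at most $N^{-2}$. While $G(z)>E/2$, its points satisfy

$$f\le\theta(z^+)-tE/2\le\theta(z)-2\Delta.$$

Each successful round thus lowers $G$ by at least $\Delta$, until $G\le E/2$. $\square$

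*Proof of Theorem 4.1(a).* If $\Lambda=m$, start from $z=0$, $X=\mathbb B(0,R)$, and $E=2L_1R^2$. Apply Lemma 4.4 and halve $E$ for as long as $E\ge32m\delta$. There are $O(\ln3Q)$ applications, so the budget and the success probability are as required.

Otherwise, split the coordinates into at most $5m$ blocks of size at most $k=\lceil\frac14\ln N\rceil$. On the unit sphere of each block take a maximal $1$-separated set, which has at most $3^k$ points by comparison of volumes. Let $V$ consist of these points and their negatives. Each unit vector of a block has inner product at least $1/2$ with some member of $V$. Hence we may take $b=1/(2\sqrt{5m})$, while $|V|\le6nN^{0.28}$. Theorem 4.3 completes the proof. $\square$

### 4.3 Lower Bound

Put $\tau=2/\sqrt m$, and suppose $\tau\le1/2$ and $\alpha\le L_1/2$. For a unit vector $v$, call $x$ *typical* if $|\langle v,x\rangle|\le\tau\|x\|$. Take $D,a,s>0$ with

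$$\tau s\le a\le s\le\sqrt{L_1D},\qquad\alpha D\le a^2.\tag{4.2}$$

Following [13], let $W=\{w:\|w\|\le1,\ |\langle w,v\rangle|\le\tau\}$ and

$$\psi(x)=\max\Big\{-a\langle v,x\rangle,\ s\max_{w\in W}\langle w,x\rangle-2D\Big\},$$

$$M(x)=\min_y\Big\{\psi(y)+\frac{L_1}4\|x-y\|^2\Big\},\qquad f_v(x)=M(x)+\frac\alpha2\|x\|^2.$$

The Moreau envelope $M$ is convex and $s$-Lipschitz, has an $L_1/2$-Lipschitz gradient, and has the same minimizers as $\psi$. Set

$$r_0=\frac{2D}{s-a\tau},\qquad r_1=r_0+\frac{2s}{L_1}\le\frac{6D}s,\qquad\beta=\frac{6a\tau D}s.$$

**Lemma 4.5.**

(a) We have $f_v(0)\le0$ and $-2D\le f_v^*\le-D/2$. Some minimizer has norm at most $2D/a$.

(b) If $x$ is typical and $\|x\|\ge r_1$, then $M(x)=s\|x\|-2D-s^2/L_1>0$.

(c) If $x$ is typical and $\|x\|\le r_1$, then

$$-\beta-\frac{a^2}{L_1}\le f_v(x)\le\beta+\frac{2s^2}{L_1}+\frac{18\alpha D^2}{s^2}.$$

(d) At typical points, $f_v$ is within $2\beta$ of a radial function that does not depend on $v$.

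Part (d) is the tangential-gradient estimate of [13]. It is used only in Section 6.

*Proof.* (a) The value bounds follow from $\psi(0)=0$, $\psi\ge-2D$, $\psi(Dv/a)=-D$, and $\alpha D\le a^2$. By symmetry and convexity, $\psi$ is minimized on the axis $\mathbb Rv$, at $2Dv/(a+s\tau)$. Adding $\frac\alpha2\|x\|^2$ to $M$ cannot move the minimizer farther from the origin.

(b) Put $u=x/\|x\|\in W$. The affine minorant $s\langle u,\cdot\rangle-2D$ of $\psi$ gives the lower bound on $M(x)$. It is attained at $y=x-2su/L_1$, because $\|y\|\ge r_0$ implies $\psi(y)=s\|y\|-2D$.

(c) The minorant $-a\langle v,\cdot\rangle$ gives the lower bound. For the upper bound, use $M\le\psi$, $sr_1-2D=a\tau r_0+2s^2/L_1$, and $r_1\le6D/s$.

(d) Let $x\ne0$ be typical, let $u=x/\|x\|$, and let $\perp$ denote the component orthogonal to $u$. Put $g=\nabla M(x)$ and $y=x-2g/L_1$. Then $g\in\partial\psi(y)$, so $g=tsw-(1-t)av$, where $t\in[0,1]$ and $w$ maximizes $\langle\cdot,y\rangle$ on $W$.

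Since $\pm u\in W$, we have $\langle w,y\rangle\ge|\langle u,y\rangle|$, and hence $\langle w_\perp,y_\perp\rangle\ge0$. As $y_\perp=-2g_\perp/L_1$, this yields $\|g_\perp\|^2\le a\|g_\perp\|$.

For $\|x\|\le r_1$, rotating $x$ into $v^\perp$ through typical points therefore changes $M$ by at most $ar_1\arcsin\tau\le2\beta$. For larger $x$ there is no change, by (b). On $v^\perp$, the function $M$ depends only on the norm. $\square$

**Lemma 4.6.** Let $N\ge16$. Suppose that, at typical points, the oracle for $f_v$ agrees with a function that does not depend on $v$. Then for every method with $N$ evaluations there is a $v$ for which the output is typical with probability at least $3/4$.

*Proof.* Run the method on the common function, and draw $v$ uniformly and independently. A fixed point is atypical with probability at most $2e^{-n\tau^2/2}=2N^{-2}$ [2, Lemma 2.2]. Thus all queries and the output are typical with probability at least $1-2(N+1)/N^2\ge3/4$. In that event the run on $f_v$ is identical. Averaging over $v$ finishes the proof. $\square$

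*Proof of Theorem 4.1(b).* Choose

$$D=\frac{\Lambda\delta}{256}\ge\delta,\qquad s=\frac{\bar s}4,\qquad a=s\min\Big\{1,\frac{\delta}{48\tau D}\Big\}.$$

Clearly $a\le s\le\sqrt{L_1D}$. Since $\Lambda\le m$, we have $48\tau^2D\le\delta$, which gives $a\ge\tau s$ and $a^2/s^2\ge\delta/(48D)$. If $\alpha>0$, then $s^2=L_1\delta/16$, and $\Lambda\le\sqrt\kappa$ gives $\alpha D^2/s^2\le\delta/144$. Thus (4.2) holds. Moreover,

$$\frac{2D}a=R\max\Big\{\frac{8D}{S\delta},\ \frac{768D^2}{S\sqrt m\,\delta^2}\Big\}\le R,$$

so $f_v$ satisfies Assumption 2.1.

We have $\beta\le\delta/8$ and $s^2/L_1\le\delta/16$. Lemma 4.5(c) therefore gives

$$-\delta/4\le f_v(x)\le3\delta/8\qquad\text{for typical }x\text{ with }\|x\|\le r_1.\tag{4.3}$$

All these values round to zero. At the other typical points, $f_v$ is positive and independent of $v$. By Lemma 4.6, for some $v$ the error is at least $D/2-\delta/4\ge D/4$ with probability at least $3/4$. $\square$

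**Remark.** Only one rounding cell is used. The bound persists if all values outside that cell are reported exactly.

## 5 Multiplicative Rounding

We now assume $\alpha>0$ and allow $\eta>0$.

### 5.1 An Accelerated Method

The method keeps a best point $z$ and a second point $c$. A large gradient on the boundary of $K(z)$ improves $z$, and a small one moves $c$ toward $x^*$. This dichotomy is the idea behind linear coupling [1]. Since the size of the gradient is not observed, we attempt both moves.

Given $E>0$, put

$$\Delta=\frac E{64\sqrt\kappa},\quad\rho=\sqrt{\frac{2E}\alpha},\quad r=2\sqrt{\frac\Delta\alpha},\quad h=2\sqrt{\frac\Delta{L_1}},\quad\gamma=\frac E{6\rho},\quad\zeta=\frac r{2\rho}\le\frac18.$$

**Algorithm 2 (accelerated halving).** Given $z$, set $c=z$ and $X=\mathbb B(z,\rho)$. Repeat the following $\lceil448\sqrt\kappa\rceil$ times, and return $z$.

1. If both points $c\pm re_1$ lie in $K(z)$, set $w=c$ and go to Step 4. Otherwise let $c'$ be one that does not.
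2. By bisection, find $\hat y\in[z,c']$ within $\min\{h/8,\omega(\gamma,\zeta)\}$ of the far endpoint $y$ of $K(z)\cap[z,c']$. Compute $\hat\nu$ by Lemma 2.4.
3. Set $w=\hat y-h\hat\nu$, and replace $c$ by the projection of $c-r\hat\nu$ onto $X$.
4. If $\tilde f(w)<\tilde f(z)$, replace $z$ by $w$.

**Lemma 5.1.** Algorithm 2 uses $O(n\sqrt\kappa\ln(n\kappa))$ evaluations. If (4.1) holds initially, its output satisfies $G(z)\le E/2$.

*Proof.* Each iteration increases the distance of $z$ from the $r$-neighborhood of $X$ by at most $h$. Each bisection therefore takes $O(\ln(n\kappa))$ evaluations, and the count follows from Lemma 2.4.

Assume (4.1). Strong convexity gives $x^*\in X$. The nonnegative potential

$$\Phi=\frac{\|c-x^*\|^2}{r^2}+\frac{6G(z)}\Delta$$

is initially at most $416\sqrt\kappa$. It suffices to show that it falls by at least one per iteration while $G(z)>E/2$.

If both probes lie in $K(z)$, then $f(c)\le\theta(z)-\alpha r^2/2=\theta(z)-2\Delta$. So $\Phi$ falls by at least $6$.

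Otherwise put $g=\nabla f(y)$. We have $f(y)=\theta(z)$ and $f\ge\theta(z)$ on $[y,c']$, so $\langle g,c'-y\rangle\ge0$. Consequently,

$$\langle g,c'-x^*\rangle\ge\langle g,y-x^*\rangle\ge G(z)>E/2.$$

Since $\|c'-x^*\|\le3\rho$, we obtain $\|g\|\ge\gamma$, and Lemma 2.4 applies. Using $\|c'-c\|=r$ and $\zeta\|c-x^*\|\le r$, we find

$$\langle\hat\nu,c-x^*\rangle\ge\frac E{2\|g\|}-2r.\tag{5.1}$$

If $\|g\|\le4\sqrt{L_1\Delta}$, the right side is at least $2r$. Then $\|c-x^*\|^2$ falls by at least $3r^2$, and $G$ does not increase.

If $\|g\|>4\sqrt{L_1\Delta}$, then (5.1) shows that $\|c-x^*\|^2$ rises by at most $5r^2$. The point $w$ is within $h/4$ of $y-hg/\|g\|$, so

$$f(w)\le\theta(z)-\tfrac34h\|g\|+\tfrac{25}{32}L_1h^2\le\theta(z)-6\Delta+\tfrac{25}8\Delta\le\theta(z)-2\Delta.$$

Thus $G$ falls by at least $\Delta$, and $\Phi$ by at least one. $\square$

### 5.2 Convergence Rate Analysis

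**Theorem 5.2.** Let $\lambda=64\sqrt\kappa$, $\eta\lambda\le1/4$, and $E_0\ge G(0)$. Starting from $z=0$, run Algorithm 2 with $E=E_0,E_0/2,E_0/4,\dots$. After $J$ runs, which cost $O(Jn\sqrt\kappa\ln(n\kappa))$ evaluations,

$$f(z)-f^*\le\max\{2^{-J}E_0,\ 2\lambda(\delta+\eta|f^*|)\}.\tag{5.2}$$

If $(n\ln3\kappa)^C\le N\le e^n$, the same conclusion holds with $\lambda=32m$ throughout, using $JN$ evaluations, with probability at least $1-J/N$.

*Proof.* While $E\ge2\lambda(\delta+\eta|f^*|)$, we have $\delta+\eta(|f^*|+2E)\le E/\lambda$. By induction, (4.1) holds at the start of each such run. Later runs cannot increase $G$. For the second statement, replace Algorithm 2 by the procedure of Lemma 4.4 with $X=\mathbb B(z,\sqrt{2E/\alpha})$. $\square$

Up to a logarithm, the deterministic count is that of the accelerated gradient method with finite differences of exact values. We can now identify the precision required.

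**Theorem 5.3.** Let $q$ round to the nearest floating-point number with $p\ge1$ significant bits. Let $(n\ln3\kappa)^C\le N\le e^n$ and $\Lambda=\min\{\sqrt\kappa,m\}$, and place no restriction on $R$.

(a) If $p\ge\log_2\Lambda+9$ and $E_0\ge G(0)$, then $JN$ evaluations give, with probability at least $1-J/N$,

$$f(z)-f^*\le\max\{2^{-J}E_0,\ 2^{8-p}\Lambda|f^*|\}.$$

(b) If $p\le\log_2\Lambda-9$, then for every method with $N$ evaluations there is an $f$ with $f^*=0$ and $f(0)\le1$ such that $f(\hat x)\ge7/8$ with probability at least $3/4$.

(c) If $p>\log_2\Lambda-9$ and $\Lambda\ge256$, then for every such method there is an $f$ with $|f^*|\le3$ on which the error is at least $2^{-10-p}\Lambda$ with probability at least $3/4$.

*Proof.* Part (a) is Theorem 5.2 with $\delta=0$ and $\eta=2^{1-p}$.

For (b) and (c), use the functions from the proof of Theorem 4.1(b), with $2^{-p}$ in place of $\delta$ and with $R$ large. Then $D=2^{-p}\Lambda/256$, and $H=-f_v^*\in[D/2,2D]$ does not depend on $v$.

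In case (b), $H\ge1$, and we take $f(x)=1+H^{-1}f_v(\sqrt H\,x)$. This preserves $\alpha$ and $L_1$ and gives $f^*=0$. In case (c), $H<4$, and we take $f=1+f_v$.

In both cases the values covered by (4.3) move into $(1-2^{-p-1},1+2^{-p})$, so they round to $1$. Lemma 4.6 applies. At typical points $f\ge1-2^{-p}/4$, which gives both conclusions. $\square$

## 6 Guard Bits

The preceding algorithms locate jumps very precisely, so their advantage might appear to require exact rounding. To test this, let

$$\tilde f(x)=q\big(f(x)+e(x)\big),\qquad|e(x)|\le\xi,$$

where $q$ rounds to the nearest multiple of $\delta$ and $e$ is an arbitrary Borel function. Computing with $j$ guard bits corresponds to $\xi=2^{-j}\delta$.

**Theorem 6.1.** Let $\alpha>0$ and $Q\ge1$.

(a) If $\kappa\le n^2$, a randomized method with $\mathrm{poly}(n,\ln3Q)$ evaluations attains, with probability at least $2/3$, error

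$$O\big(\sqrt{\kappa\ln n}\,(\delta+\sqrt n\,\xi)\big).$$

(b) If $N\ge16$, $2^{16}\le\kappa\le m/4$, and $R$ is sufficiently large, every method with $N$ evaluations has error $\Omega(\sqrt\kappa\,(\delta+\sqrt m\,\xi))$ on some instance, with probability at least $3/4$.

The method applies Gaussian smoothing to one bit of the rounded value. Similar estimators are used to find normals of decision boundaries [4]. Here the useful fact is that $e$ can change this bit only in the thin shell that also carries the signal.

*Proof of (a).* Put $\ell=C_0\sqrt{\ln n}$, with an absolute constant $C_0$ chosen below, and let $U=\sqrt n+\ell$. Let $\Delta\ge8U\xi$ be a positive multiple of $\delta$, and set $E=240\ell\sqrt\kappa\,\Delta$. We show how to pass from a point of error at most $E$ to one of error at most $E/2$. Applying this with $\Delta=2^j\Delta_*$, for $j$ decreasing from $O(\ln3Q)$ to $0$, proves the claim when $\Delta_*$ is the least admissible value.

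For this step, enlarge $\xi$ to $\Delta/(8U)$, and rescale so that $L_1=\Delta=1$. Put

$$\rho=\sqrt{2\kappa E},\qquad\mu_0=\frac{\sqrt E}{9U}.$$

"Polynomial" will mean at most $(2n\ell)^C$, with $C$ independent of $C_0$. The starting point lies within $\rho$ of $x^*$. Consider any $x$ with

$$\|x-x^*\|\le\rho,\qquad f(x)-f^*\ge E/4.\tag{6.1}$$

*Choosing the smoothing stepsize.* For a standard Gaussian vector $u$, let

$$P(t,\mu)=\Pr[\tilde f(x+\mu u)>t].$$

We estimate these probabilities to within $0.01$ by sampling. Let $t_0=\tilde f(x)+3+\delta/2$. This is a rounding threshold, and

$$f(x)+2\le t_0-\xi,\qquad t_0+\xi\le f(x)+5.$$

Scan $t=t_0,t_0+1,\dots$ until the estimate of $P(t,\mu_0)$ is at most $0.25$. Then scan $\mu=\mu_0e^{j/(200\sqrt n)}$, $j=0,1,\dots$, until the estimate of $P(t,\mu)$ is at least $0.2$.

The first scan has polynomial length, by Markov's inequality applied to $f(x+\mu_0u)-f^*$. The second stops at a polynomial $\mu$, because $\{f\le t+\xi\}$ has polynomial diameter. Differentiating the Gaussian density gives $|\partial P/\partial\ln\mu|\le\sqrt{2n}$, so the selected pair satisfies

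$$0.19\le P(t,\mu)\le0.26.\tag{6.2}$$

*Gradients in the shell.* Write $y=x+\mu u$, and let $A$ be the event $|f(y)-t|\le\xi$. Let $T$ be the event

$$\|u\|\le U,\qquad|\langle u,x-x^*\rangle|\le\ell\rho,\qquad|\langle u,\nabla f(x)\rangle|\le\ell\|\nabla f(x)\|.$$

Gaussian concentration gives $\Pr(T^c)\le5e^{-\ell^2/2}$. We claim that

$$\langle\nabla f(y),x-x^*\rangle\ge E/8\qquad\text{on }A\cap T.\tag{6.3}$$

Suppose first that $t>t_0$. Then $P(t-1,\mu_0)\ge0.24$, and every $u$ counted by this probability has $f(x+\mu_0u)\ge t-1-\xi\ge f(x)+2$. By convexity, $f(x+\mu'u)>t+\xi$ for all $\mu'\ge2\mu_0$. The second scan therefore stops with $\mu\le3\mu_0$. On $T$, the loss in Lemma 2.2 is at most $\|y-x\|^2\le E/9$.

Suppose next that $t=t_0$. The event $\mu\langle\nabla f(x),u\rangle>5$ forces $\tilde f(y)>t$. A standard normal variable exceeds $1/2$ with probability greater than $0.3$, so (6.2) implies $\mu\|\nabla f(x)\|\le10$. On $A\cap T$ we get $B(y,x)\le5+10\ell\le15\ell$. By (2.1), the loss is at most $2\sqrt\kappa\,B(y,x)\le E/8$. This proves (6.3).

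*The smoothed direction.* Let $I$ be the indicator of $\tilde f(y)>t$, and put $w=\mathbb E[Iu]$, so that $\|w\|\le1$. Let $\chi$ be $(f(y)-t+\xi)/(2\xi)$ clipped to $[0,1]$. Then $|I-\chi|\le\mathbf 1_A$. Almost everywhere,

$$\nabla_u\chi=k\mathbf 1_A\nabla f(y),\qquad k=\frac\mu{2\xi}\ge\tfrac49\sqrt E.$$

Gaussian integration by parts gives

$$\langle w,x-x^*\rangle\ge\mathbb E[\mathbf 1_AZ],\qquad Z=k\langle\nabla f(y),x-x^*\rangle-|\langle u,x-x^*\rangle|.$$

By (6.3), on $A\cap T$ we have $Z\ge E^{3/2}/18-\ell\rho\ge2\rho$.

The shell has at least inverse-polynomial probability. Indeed, if $\Pr(A)\le0.09$, then (6.2) shows that $\chi=1$ with probability at least $0.1$ and $\chi=0$ with probability at least $0.65$. The Gaussian Poincaré inequality yields

$$0.065\le\operatorname{Var}\chi\le k^2\Pr(A)^{1/2}\big(\mathbb E\|\nabla f(y)\|^4\big)^{1/2}.$$

Since $\|\nabla f(y)\|\le\rho+\mu\|u\|$, we conclude that $\Pr(A)\ge\pi_0$ for a known $\pi_0\le1$ with $1/\pi_0$ polynomial. Likewise $\mathbb EZ^2$ is polynomial. For large enough $C_0$, therefore,

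$$\langle w,x-x^*\rangle\ge2\rho\big(\pi_0-\Pr(T^c)\big)-\big(\mathbb EZ^2\,\Pr(T^c)\big)^{1/2}\ge\pi_0\rho.$$

*Descent.* Estimate $w$ to within $\pi_0/2$ by a sample mean $\hat w$, and replace $x$ by $x-\pi_0\rho\hat w/8$. While (6.1) holds, $\|x-x^*\|^2$ falls by at least $\pi_0^2\rho^2/16$. Within $\lceil16/\pi_0^2\rceil$ steps, some iterate thus has error below $E/4$. The iterate with the smallest observed value has error at most $E/4+\delta+2\xi\le E/2$.

We cap all scans at their polynomial bounds. Over all stages, $\mathrm{poly}(n,\ln3Q)$ means are estimated. By Chebyshev's inequality, $\mathrm{poly}(n,\ln3Q)$ samples make all the estimates accurate with probability at least $2/3$. $\square$

*Proof of (b).* Taking $e=0$, the proof of Theorem 4.1(b) gives the term $\sqrt\kappa\,\delta$. For the other term, which is the bound of [13] with unrestricted queries, take

$$D=\xi\sqrt{\kappa m}/24,\qquad s=\sqrt{L_1D},\qquad a=\sqrt{\alpha D}.$$

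Then (4.2) holds and $2\beta=\xi$. By Lemma 4.5(d), we can choose $e$ so that $f_v+e$ is independent of $v$ at typical points. At those points $f_v\ge-\xi/2-D/\kappa\ge-D/4$, whereas $f_v^*\le-D/2$. Lemma 4.6 gives error at least $D/4$. The larger of the two lower bounds is at least half their sum. $\square$

**Remark.** For polynomial budgets and $2^{16}\le\kappa\le m/4$, the bounds of Theorem 6.1 differ by a factor $O(\ln n)$. Up to that factor, each guard bit halves the attainable error until there are $\frac12\log_2n$ of them, and further bits do not help. We have not determined the joint dependence on $\delta$ and $\xi$ for larger $\kappa$ or without strong convexity.
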